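# How Fast Does the Benefit of Cooperation Vanish? Every Rational Exponent from One Half to One

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider a finite-alphabet multiple access channel (MAC) whose two encoders are assisted by a cooperation facilitator with fixed positive input rates and total output rate $\delta$. Noorzad, Effros, and Langberg proved that the average-error sum-capacity gain vanishes with $\delta$, and that for a large class of MACs it is at least of order $\sqrt\delta$. Forwarding yields at most a linear gain. This work asks which rates of decay lie in between. We show that for every rational $\gamma\in[1/2,1]$ there is a MAC whose gain is $\Theta(\delta^\gamma)$, with a converse that covers all codes. No power outside this interval is possible. In the other direction, suppose that all transition probabilities are positive and that the output distribution determines the two input marginals. We show that the gain is then either zero or $\Theta(\delta^\gamma)$ with $\gamma$ rational, and we give a single-letter description of $\gamma$. The exponent $2/3$ already occurs with binary inputs and four outputs.

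## I. Introduction

The encoders of a MAC lose sum-rate because they choose their codewords independently. A cooperation facilitator (CF) recovers part of this loss. It is a node that receives a rate-limited description of each message and returns a rate-limited instruction to each encoder [3]. Let $\delta$ be the total rate of these instructions.

Two kinds of behavior are known for small $\delta$. A CF that merely forwards bits implements conferencing [4] and gains at most $\delta$. A CF that correlates the codewords gains at least a constant times $\sqrt\delta$ on every MAC in a class $\mathcal C^*$ [2], [3]. In [1], Noorzad, Effros, and Langberg show that the average-error gain always tends to zero with $\delta$. Their proof bounds it by $\delta^{1/3}$, up to logarithmic factors.

These results suggest a dichotomy, with a square-root gain on $\mathcal C^*$ and a linear gain elsewhere. We therefore ask: *for which $\gamma$ does some MAC have a gain of order exactly $\delta^\gamma$?*

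The dichotomy is false. Every rational $\gamma\in[1/2,1]$ occurs (Theorem 5). In particular, the gain can have infinite slope outside $\mathcal C^*$. We also show that only rational exponents occur among MACs with positive transition probabilities whose output distribution determines the input marginals (Theorem 6). We do not settle whether some other MAC has an irrational exponent, or no exponent at all.

The main difficulty is the converse. Sum-capacity is given by a multi-letter expression, and the gains in question are of smaller order than the error incurred by wringing [6], [7].

The closest earlier work is as follows. Kosut, Effros, and Langberg [5] compute the coefficient of $\sqrt\delta$ in the single-letter achievable gain. That coefficient vanishes outside $\mathcal C^*$, where all of our intermediate exponents are found. Kosut [7] introduces an efficient form of wringing to prove an $O(1/\sqrt n)$ second-order converse for the MAC, and Lemma 8 is a variational version of his idea. Saeedi Bidokhti and Kramer [9, Theorem 3] bound the dependence between MAC inputs using a degraded auxiliary output, in the spirit of dependence balance [8]. Lemma 9 is an explicit, adaptive instance of their method. To our knowledge, none of these works exhibits a gain whose order lies strictly between $\delta$ and $\sqrt\delta$.

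## II. The Cooperation Facilitator Model

A MAC consists of finite sets $\mathcal X_1,\mathcal X_2,\mathcal Y$ and a memoryless transition law $W_x(y)$, where $x=(x_1,x_2)\in\mathcal X:=\mathcal X_1\times\mathcal X_2$. We write $X^n=(X_1^n,X_2^n)$. All logarithms are natural.

In a code of blocklength $n$, the two messages are independent and uniform. Encoder $i$ sends the CF a function of its message with at most $e^{nC_{\rm in}^i}$ values. The CF returns to encoder $i$ a function of both descriptions with at most $e^{nC_{\rm out}^i}$ values. Each encoder then chooses its codeword from its message and the value returned to it. The supremum of sum-rates achievable with vanishing average error is denoted by $C_{\rm sum}(\mathbf C_{\rm in},\mathbf C_{\rm out})$.

For a product distribution $p$ on $\mathcal X$, let $q_p$ be the output distribution, and define
$$i_p(x):=D(W_x\|q_p),\qquad I(p):=\mathbb E_p\,i_p(X).$$
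The sum-capacity without cooperation is $C_0:=\max_p I(p)$. Set
$$L(p):=C_0-I(p),\qquad V(p):=\operatorname{Var}_p i_p(X).$$
Thus $L$ is the loss from using $p$, and $V$ is the variance called $V_1$ in [5]. We say that *cooperation helps* if some joint input distribution has $I(X;Y)>C_0$.

A *sign* is a $\{\pm1\}$-valued random variable. We write $\phi(m)$ for $\ln2$ minus the entropy of a sign with mean $m$, so that $m^2/2\le\phi(m)\le m^2$. The letter $K$ denotes a positive constant that depends only on the MAC and may change from line to line.

## III. Prior Results on the Sum-Capacity Gain

The class $\mathcal C^*$ consists of the MACs with a product distribution $p$ such that $L(p)=0$ and $i_p$ is not constant on the support of $p$, that is, $V(p)>0$. This restates the definition in [3, Section III-B].

**Theorem 1** ([2, Theorem IV.1]). *For a MAC in $\mathcal C^*$ and $\mathbf C_{\rm in},\mathbf v\in\mathbb R^2_{>0}$, we have $C_{\rm sum}(\mathbf C_{\rm in},h\mathbf v)-C_0=\Omega(\sqrt h)$ as $h\to0^+$.*

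The central object of [1] is the function
$$\sigma(\delta):=\sup\ \tfrac1nI(X^n;Y^n|U),$$
where the supremum is over all $n$ and all $p(u,x^n)$ with $U$ finite and $I(X_1^n;X_2^n|U)\le n\delta$. Let $\mathbf C_{\rm in}^*$ be a pair of input capacities, each larger than $\max I(X;Y)$.

**Lemma 2** ([1, Sections IV and V]). *The functions $\sigma$ and $C_{\rm sum}$ are concave and nondecreasing, $\sigma$ is continuous, and $\sigma(0)=C_0$. With $\delta=C^1_{\rm out}+C^2_{\rm out}$,*
$$\sigma(\delta)-\min\{C^1_{\rm out},C^2_{\rm out}\}\le C_{\rm sum}(\mathbf C^*_{\rm in},\mathbf C_{\rm out})\le\sigma(\delta).$$

## IV. Cooperation Exponents

Define $G(\delta):=\sigma(\delta)-C_0$. Up to a constant factor, $G$ is the gain of every CF with positive input capacities.

**Lemma 3.** *For each $\mathbf C_{\rm in}\in\mathbb R^2_{>0}$ there is a $\theta>0$ such that, for all $\mathbf C_{\rm out}\in\mathbb R^2_{\ge0}$ and $\delta=C^1_{\rm out}+C^2_{\rm out}$,*
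$$\theta G(\delta)\le C_{\rm sum}(\mathbf C_{\rm in},\mathbf C_{\rm out})-C_0\le G(\delta).$$

We say that a MAC has *cooperation exponent* $\gamma$ if $G(\delta)=\Theta(\delta^\gamma)$ as $\delta\to0^+$. The next proposition confines $\gamma$ to $[1/2,1]$. Its upper bound is the cooperation counterpart of the converse in [7], and we record it only to fix the range.

**Proposition 4.** *Every MAC satisfies $G(\delta)=O(\sqrt\delta)$. If cooperation helps, then $G(\delta)=\Omega(\delta)$. Otherwise $G\equiv0$.*

Our first main result shows that every rational point of this range is attained.

**Theorem 5.** *For every rational $\gamma\in[1/2,1]$, there is a finite-alphabet MAC with cooperation exponent $\gamma$. For this MAC and every fixed $\mathbf C_{\rm in}\in\mathbb R^2_{>0}$,*
$$C_{\rm sum}(\mathbf C_{\rm in},\mathbf C_{\rm out})-C_0=\Theta\big((C^1_{\rm out}+C^2_{\rm out})^\gamma\big)\qquad\text{as }\mathbf C_{\rm out}\to\mathbf 0.$$

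Our second main result explains where exponents come from. Call a MAC *positive* if $W_x(y)>0$ for all $x$ and $y$. Say that it *reveals its marginals* if any two joint input distributions with the same output distribution have the same $X_1$-marginal and the same $X_2$-marginal. This holds, for example, if the vectors $W_x$ are linearly independent.

**Theorem 6.** *Consider a positive MAC on which cooperation helps. There is a largest $\alpha\in[0,1]$ such that, for some $K$,*
$$V(p)\le K\,L(p)^\alpha\qquad\text{for all product distributions }p,\tag{1}$$
*where $0^0=1$. This $\alpha$ is rational, and the following hold.*

*(i) $G(\delta)=\Omega(\delta^{1/(2-\alpha)})$ and $G(\delta)=O(\delta^{2/(4-\alpha)})$. In particular, the MAC has exponent $1/2$ if and only if it is in $\mathcal C^*$.*

*(ii) If the MAC also reveals its marginals, then its cooperation exponent is $1/(2-\alpha)$. In particular, $G$ has finite slope at zero if and only if $V=O(L)$.*

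We do not claim that the MACs constructed for Theorem 5 meet these hypotheses, and their converse is proved separately. Those MACs are finely tuned, and their alphabets grow with the denominator of $\gamma$. The next result shows that an intermediate exponent also arises in a small example, at the point where a silent encoder starts to transmit.

**Proposition 7.** *There is a continuous family of positive MACs with binary inputs and four outputs, indexed by $\lambda$ near zero, whose cooperation exponent is $1$ for $\lambda<0$, $2/3$ for $\lambda=0$, and $1/2$ for $\lambda>0$.*

Section V presents the two tools behind our converses. Section VI gives the construction for Theorem 5. All remaining proofs are in Section VII.

## V. Bounding the Dependence Between Codewords

For a distribution $P$ on $\mathcal X^n$ and $\rho\in(0,1]$, write
$$I_{12}:=I(X_1^n;X_2^n),\qquad\Phi_\rho(P):=I(X^n;Y^n)-I_{12}/\rho.$$
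We call $P$ *$\rho$-optimal* if it maximizes $\Phi_\rho$. Suppose that $\Phi_\rho(P)\le nB$ for all $n$ and all $\rho$-optimal $P$. Applying this bound conditionally on each value of $U$ gives
$$\sigma(\delta)\le B+\delta/\rho.\tag{2}$$

The first tool says that a $\rho$-optimal distribution is already wrung. Its second conclusion implies that the wringing dependence of [7] is at most $\rho$. The proof passes through the entropic form of hypercontractivity [10].

**Lemma 8.** *Let $P$ be $\rho$-optimal. For all real functions $f(X_1^n)$ and $h(X_2^n)$, and all events $E_1$ and $E_2$ determined by $X_1^n$ and $X_2^n$ respectively,*
$$|\operatorname{Cov}(f,h)|\le\rho\sqrt{\operatorname{Var}f\,\operatorname{Var}h},\qquad P(E_1\cap E_2)^{1+\rho}\le P(E_1)P(E_2).$$

The second tool bounds covariances between individual letters. Its error term is proportional to the probability that both letters occur, which matters when they are rare.

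**Lemma 9.** *Let $X^n$ have any distribution, and let $Z_1,\dots,Z_n$ be signs with*
$$\mathbb E[Z_t|X^n,Z^{t-1}]=\tau_t(e_{1t}+\varsigma_te_{2t}),\qquad e_{it}:=\mathbb 1\{X_{it}\in A_{it}\}.$$
*Here $\tau_t\in[0,1/4]$, $\varsigma_t\in\{\pm1\}$, and $A_{it}\subseteq\mathcal X_i$ may depend on $Z^{t-1}$. Then $I_{12}\ge\sum_t\mathbb E\,\Delta_t$, where*
$$\Delta_t:=\varsigma_t\tau_t^2\operatorname{Cov}(e_{1t},e_{2t}|Z^{t-1})-2\tau_t^4\,\mathbb E[e_{1t}e_{2t}|Z^{t-1}].$$

Whenever we apply this lemma, $Z_t$ is generated from $(Y_t,Z^{t-1})$ and fresh randomness. Consequently,
$$Z^{t-1}-Y^{t-1}-(X^n,Y_t)\quad\text{is a Markov chain.}\tag{3}$$

## VI. A MAC with a Prescribed Exponent

Proposition 7 covers $\gamma=1/2$ and $\gamma=1$. For any other rational $\gamma$ in the range, choose integers $1\le a<b$ with $\gamma=b/(2b-a)$. With $k:=2b/a>2$, we have
$$\gamma=\frac{k}{2k-2}.$$

The idea is to give each encoder a special letter and to reward their simultaneous use. Without cooperation, using these letters with frequency $\epsilon$ causes a net loss of order $\epsilon^k$. Dependence at rate $\delta$ increases their overlap by about $\epsilon\sqrt\delta$. The maximum of $\epsilon\sqrt\delta-\epsilon^k$ has order $\delta^\gamma$.

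### A. The Channel

The reward $\epsilon^2$ must be canceled to high order by a loss in output entropy. We arrange this with Gauss–Hermite quadrature, which Wu and Verdú [11] use in a related way to imitate Gaussian inputs.

**Lemma 10.** *There are a distribution $\nu$ with finite support $\mathcal N\subset\mathbb R$ and a finite set $\mathcal K$ of distributions on $\mathcal N$, each of mean $0$ or $1$, with the following properties.*

*(i) Every distribution $\mu$ on $\mathcal N$ with mean $m$ satisfies $D(\mu\|\nu)\ge m^2/2$.*

*(ii) For all small $\epsilon\ge0$, some mixture $\nu_\epsilon$ of members of $\mathcal K$ has mean $\epsilon$ and satisfies $D(\nu_\epsilon\|\nu)\le\epsilon^2/2+O(\epsilon^{2b})$.*

The channel inputs are
$$x_1=(\mu_1,u_1,\dots,u_b,w)\in\mathcal K\times\{\pm1\}^b\times\mathbb Z_\ell,\qquad x_2=(\mu_2,v)\in\mathcal K\times\{\pm1\},$$
where $\ell$ is chosen below. Let $e_i\in\{0,1\}$ be the mean of $\mu_i$. Let $\mathcal S$ consist of the following $b+3$ *tests*, which are functions of $x$ with values in $[-1,1]$:
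$$\frac{u_1-v}2,\qquad\frac{u_{j+1}-u_jv}2\quad(1\le j<b),\qquad u_b,\qquad\frac{e_1-u_a}2,\qquad\frac{e_2-u_a}2.$$
Suppose the inputs are independent and $v$ has mean $\theta$. If all tests except $u_b$ have mean zero, then $e_1$ and $e_2$ have mean $\theta^a$, and $u_b$ has mean $\theta^b$. Chains of quadratic equations like this one are a standard source of large Łojasiewicz exponents; see, e.g., [12].

Set $r:=b+5$. The output is $Y=(J,\Xi,w+N)$, with addition modulo $\ell$. The selector $J$ is uniform on the $r$-element set $\{1,2\}\cup\mathcal S$, independently of the input.

- If $J=i\in\{1,2\}$, then $\Xi$ has distribution $\mu_i$.
- If $J=s\in\mathcal S$, then $\Xi$ is a sign with mean $s(x)$.

Let $W^0_x$ be the resulting distribution of $(J,\Xi)$. Let $q^0$ be the distribution under which $J$ is uniform, $\Xi\sim\nu$ when $J\in\{1,2\}$, and $\Xi$ is a fair sign otherwise.

Fix $c_0>\max_xD(W_x^0\|q^0)$ and an integer $\ell\ge e^{c_0+1}$. Given $x$, the noise $N\in\mathbb Z_\ell$ is independent of $(J,\Xi)$. Its distribution does not depend on $w$ and is chosen to have entropy
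$$\ln\ell-c_0-e_1e_2/r+D(W^0_x\|q^0),$$
a number in $[0,\ln\ell]$.

Let $q$ be the product of $q^0$ and the uniform distribution on $\mathbb Z_\ell$. By construction, $D(W_x\|q)=c_0+e_1e_2/r$. Hence every distribution on $\mathcal X^n$ satisfies
$$I(X^n;Y^n)=nc_0+\frac Mr-D(P_{Y^n}\|q^n),\qquad M:=\sum_t\mathbb E[e_{1t}e_{2t}].\tag{4}$$

### B. The Bounds

**Lemma 11** (Achievability). *For this MAC, $C_0\ge c_0$ and $\sigma(\delta)-c_0=\Omega(\delta^\gamma)$.*

For the converse, define, for any function $f$ on $\mathcal X$,
$$T(f):=\sum_t\mathbb E\big[(\mathbb E[f(X_t)|Y^{t-1}])^2\big],$$
and let $T_{\mathcal S}:=\sum_{s\in\mathcal S}T(s)$. The next lemma shows that the cancellation of the reward survives for codewords with memory.

**Lemma 12.** *For all sufficiently small $\rho>0$, all $n$, and every distribution on $\mathcal X^n$,*
$$r\big[I(X^n;Y^n)-nc_0\big]\le I_{12}/\rho+2\rho M-T_{\mathcal S}/2.$$

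The encoders might still evade the tests by correlating $u_j$ with $v$. The following lemma rules this out. Let $\epsilon_t:=\max\{\mathbb Ee_{1t},\mathbb Ee_{2t}\}$.

**Lemma 13.** *If $P$ is $\rho$-optimal and $\rho\le1/2$, then $\sum_t\epsilon_t^k\le K(I_{12}+T_{\mathcal S})$.*

We now complete the proof of Theorem 5. Let $\rho$ be small and let $P$ be $\rho$-optimal. Lemma 8 gives $M\le\sum_t\epsilon_t^{2/(1+\rho)}$. Since $(r-1)/\rho\ge1$, Lemmas 12 and 13 yield
$$r\big[\Phi_\rho(P)-nc_0\big]\le2\rho M-I_{12}-T_{\mathcal S}/2\le\sum_t\Big(2\rho\,\epsilon_t^{2/(1+\rho)}-\epsilon_t^k/K\Big).\tag{5}$$

Put $\epsilon_*:=\rho^{1/(k-2)}$. For $\epsilon\in[\epsilon_*,1]$ we have $\epsilon^{2/(1+\rho)}\le\epsilon^2\epsilon_*^{-2\rho}\le K\epsilon^2$, because $\rho^{-\rho}$ is bounded. By monotonicity, $\epsilon^{2/(1+\rho)}\le K(\epsilon^2+\epsilon_*^2)$ on all of $[0,1]$. Each summand in (5) is therefore at most $K\rho^{k/(k-2)}$, and (2) gives
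$$\sigma(\delta)\le c_0+K\rho^{k/(k-2)}+\delta/\rho.$$

Taking $\delta=0$ and $\rho\to0$ shows that $C_0\le c_0$, so $C_0=c_0$ by Lemma 11. Taking $\rho=\delta^{1-\gamma}$ gives $G(\delta)=O(\delta^\gamma)$. Lemma 11 supplies the matching lower bound, and Lemma 3 transfers the result to $C_{\rm sum}$. ∎

## VII. Proofs

### A. Proof of Lemma 3

The upper bound follows from Lemma 2. The same lemma gives
$$C_{\rm sum}(\mathbf C^*_{\rm in},(\delta,0))=C_{\rm sum}(\mathbf C^*_{\rm in},(0,\delta))=\sigma(\delta).$$
By concavity, $C_{\rm sum}(\mathbf C^*_{\rm in},\mathbf C_{\rm out})\ge\sigma(\delta)$. Choose $\theta\in(0,1]$ with $\theta\mathbf C_{\rm in}^*\le\mathbf C_{\rm in}$ componentwise. Monotonicity and concavity give
$$C_{\rm sum}(\mathbf C_{\rm in},\mathbf C_{\rm out})\ge C_{\rm sum}(\theta\mathbf C^*_{\rm in},\theta\mathbf C_{\rm out})\ge\theta\sigma(\delta)+(1-\theta)C_0.\qquad∎$$

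### B. Proof of Lemma 8 (Wringing)

Up to a linear function of $P$, the functional $\Phi_\rho$ equals
$$H(Y^n)+\rho^{-1}\big[H(X^n)-H(X_1^n)-H(X_2^n)\big].$$
On the simplex of distributions $P'\ll P$, this function is smooth near $P$, and its derivative vanishes at the maximizer $P$.

Let $D$, $D_1$, $D_2$, and $D_Y$ be the divergences of $P'$ from $P$ for the variables $X^n$, $X_1^n$, $X_2^n$, and $Y^n$. Each entropy equals its tangent at $P$ minus the corresponding divergence. Hence
$$0\ge\Phi_\rho(P')-\Phi_\rho(P)=-D_Y-\rho^{-1}(D-D_1-D_2).$$
Since $D_Y\le D$, we obtain
$$D_1+D_2\le(1+\rho)D.\tag{6}$$

If $P(E_1\cap E_2)>0$, take $P'=P(\,\cdot\,|E_1\cap E_2)$. Then $D=-\ln P(E_1\cap E_2)$ and $D_i\ge-\ln P(E_i)$, which proves the claim about events.

For the covariance claim, we may assume that $f$ and $h$ have mean zero and variance one, and that $c:=\mathbb E[fh]\ge0$. Take $P'=P\cdot(1+\eta(f+h))$ and let $\eta\to0$. Then $D=\eta^2(1+c)+O(\eta^3)$, while
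$$D_1=\tfrac12\eta^2\,\mathbb E\big[(f+\mathbb E[h|X_1^n])^2\big]+O(\eta^3)\ge\tfrac12\eta^2(1+c)^2+O(\eta^3)$$
by Cauchy–Schwarz. The same lower bound holds for $D_2$. Thus (6) gives $c\le\rho$. ∎

### C. Proof of Lemma 9 (Dependence Balance)

Condition on a value of $Z^{t-1}$ and drop the index $t$. Let bars denote means, and put $m:=e_1+\varsigma e_2$. Then
$$P(x^n|z)=P(x^n)\,\frac{1+z\tau m}{1+z\tau\bar m}.$$
Define the conditional distributions
$$Q_1(x_1^n|z):=P(x_1^n)\frac{1+z\tau e_1}{1+z\tau\bar e_1},\qquad Q_2(x_2^n|z):=P(x_2^n)\frac{1+z\varsigma\tau e_2}{1+z\varsigma\tau\bar e_2}.$$
Mutual information is the smallest divergence from a product distribution, so
$$I(X_1^n;X_2^n|Z)\le\mathbb E\ln\frac{P(X^n|Z)}{Q_1(X_1^n|Z)\,Q_2(X_2^n|Z)}.$$
Substituting the three formulas gives
$$I(X_1^n;X_2^n)-I(X_1^n;X_2^n|Z)\ge\mathbb E\ln(1+R)-\mathbb E\ln(1+R'),$$
where
$$R:=\frac{\varsigma\tau^2e_1e_2}{1+Z\tau m},\qquad R':=\frac{\varsigma\tau^2\bar e_1\bar e_2}{1+Z\tau\bar m}.$$

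Averaging over $Z$ shows that $\mathbb ER=\varsigma\tau^2\mathbb E[e_1e_2]$, that $\mathbb ER'=\varsigma\tau^2\bar e_1\bar e_2$, and that
$$\mathbb ER^2=\tau^4\,\mathbb E\frac{e_1e_2}{1-\tau^2m^2}\le2\tau^4\,\mathbb E[e_1e_2].$$
Since $|R|\le1/8$, we have $\ln(1+R)\ge R-R^2$. Also $\ln(1+R')\le R'$. Restoring the conditioning, we conclude that
$$I(X_1^n;X_2^n|Z^{t-1})-I(X_1^n;X_2^n|Z^t)\ge\mathbb E\,\Delta_t.$$
Summing over $t$ proves the lemma. ∎

### D. Proof of Proposition 4

Let $P_0$ be a distribution on $\mathcal X$, and let $p$ be the product of its marginals. On the support of $p$, which contains that of $P_0$, put $d:=i_p-I(p)$ and $\kappa:=P_0-p$. Under $P_0$,
$$I(X;Y)\le\mathbb E_{P_0}\,i_p(X)=C_0-L(p)+\sum_xd(x)\kappa(x).\tag{7}$$

Note that $\kappa(x)$ is the covariance of $\mathbb 1\{X_1=x_1\}$ and $\mathbb 1\{X_2=x_2\}$. If $P_0$ is the distribution of $X_t$ under a $\rho$-optimal $P$, then Lemma 8 gives $|\kappa(x)|\le\rho\sqrt{p(x)}$. The sum in (7) is then at most $\rho\sqrt{|\mathcal X|V(p)}$. Since $I(X^n;Y^n)\le\sum_tI(X_t;Y_t)$, inequality (2) yields
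$$G(\delta)\le\delta/\rho+\sup_p\Big[\rho\sqrt{|\mathcal X|V(p)}-L(p)\Big].\tag{8}$$

Because $0\le i_p(x)\le\ln(1/p(x))$, we have $V(p)\le|\mathcal X|$. Taking $\rho=\sqrt\delta$ proves that $G(\delta)=O(\sqrt\delta)$.

Finally, $\sigma(\delta)$ equals the maximum of $I(X;Y)$ over joint input distributions once $\delta\ge\ln|\mathcal X_1|$. The remaining claims follow from the concavity and monotonicity of $G$. ∎

### E. Proof of Theorem 6

*Rationality.* For a positive MAC, $L$ and $V$ are analytic on a neighborhood of the compact set of product distributions. Hence the bounded function
$$\bar V(l):=\max\{V(p):L(p)\le l\}$$
is subanalytic. We use the following fact [14]: a bounded subanalytic function of one variable either vanishes for all small $l>0$, or equals $(c+o(1))\,l^\beta$ as $l\to0^+$, with $c\ne0$ and $\beta\ge0$ rational.

In the first case, the largest exponent in (1) is $\alpha=1$. In the second, it is $\alpha=\min\{\beta,1\}$. By compactness, $\alpha=0$ exactly when $V(p)>0$ for some $p$ with $L(p)=0$, that is, when the MAC is in $\mathcal C^*$.

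Positivity also bounds $|d(x)|=|i_p(x)-I(p)|$ by a constant, uniformly in $p$ and $x$.

*Part (i).* By (1) and (8),
$$G(\delta)\le\delta/\rho+K\rho^{2/(2-\alpha)}.$$
Choosing $\rho=\delta^{(2-\alpha)/(4-\alpha)}$ gives the upper bound.

If $\alpha=1$, the lower bound is in Proposition 4. Suppose $\alpha<1$. For a product distribution $p$ and small $h>0$, consider the joint distribution $P_0:=p\cdot(1+hd)$. We have $D(P_0\|p)\le h^2V(p)$. This quantity bounds both $I(X_1;X_2)$ and the divergence between the two output distributions. Hence, under $P_0$,
$$I(X;Y)\ge I(p)+hV(p)-h^2V(p).$$

Let $l=c_1\delta^{1/(2-\alpha)}$, let $p$ attain $\bar V(l)$, and set $h=\sqrt{\delta/\bar V(l)}$. Then $h\to0$ as $\delta\to0$, and so
$$G(\delta)\ge\tfrac12\sqrt{\delta\,\bar V(l)}-l.$$
The right side is $\Omega(\delta^{1/(2-\alpha)})$ if $c_1$ is a small enough constant.

*Part (ii).* Since the MAC reveals its marginals, linear algebra provides, for each $i$ and each $x_i\in\mathcal X_i$, a function $\chi_{i,x_i}$ on $\mathcal Y$ with
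$$\mathbb E[\chi_{i,x_i}(Y)|X]=\mathbb 1\{X_i=x_i\}.$$

Fix a small $\rho$ and any distribution on $\mathcal X^n$. We generate $Z^n$ recursively. Given $Z^{t-1}$, let $P_0$ be the conditional distribution of $X_t$, and define $p$, $d$, and $\kappa$ as in (7). Let $x^*$ maximize $|d(x)\kappa(x)|$. Put $\tau_t^2=\rho|d(x^*)|$, and choose $\varsigma_t$ so that $\varsigma_t\kappa(x^*)\ge0$. Draw the sign $Z_t$ with mean
$$\tau_t\big(\chi_{1,x_1^*}(Y_t)+\varsigma_t\chi_{2,x_2^*}(Y_t)\big).$$
For $\rho$ below a constant depending only on the MAC, this mean lies in $[-1,1]$ and $\tau_t\le1/4$.

Lemma 9 applies with $A_{it}=\{x_i^*\}$. Evaluating $d$, $\kappa$, and $p$ at $x^*$, we have
$$\Delta_t\ge\rho|d\kappa|-2\rho^2d^2\,(p+|\kappa|)\ge\tfrac12\rho|d\kappa|-2\rho^2V(p).$$
By (7), the mutual information between $X_t$ and $Y_t$ given this value of $Z^{t-1}$ is at most
$$C_0-L(p)+4|\mathcal X|\rho V(p)+2|\mathcal X|\Delta_t/\rho.$$

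By (3), $H(Y_t|Y^{t-1})\le H(Y_t|Z^{t-1})$, so $I(X^n;Y^n)\le\sum_tI(X_t;Y_t|Z^{t-1})$. Summing over $t$, using Lemma 9, and averaging over $U$ gives
$$G(\delta)\le2|\mathcal X|\delta/\rho+\max_p\big[4|\mathcal X|\rho V(p)-L(p)\big].$$

If $\alpha=1$, the maximum is nonpositive for a small fixed $\rho$, and $G(\delta)=O(\delta)$. If $\alpha<1$, the maximum is $O(\rho^{1/(1-\alpha)})$ by (1). The choice $\rho=\delta^{(1-\alpha)/(2-\alpha)}$ then gives $G(\delta)=O(\delta^{1/(2-\alpha)})$. Part (i) provides the matching lower bound. ∎

### F. Proof of Proposition 7

Let $\mathcal X_1=\{0,1\}$, $\mathcal X_2=\{\pm1\}$, and $y=(y',y'')\in\{\pm1\}^2$. Fix a small $\eta>0$. For $|\lambda|<\eta$, define $m_\pm\in[1/4,3/4]$ by $\phi(m_\pm)=\phi(1/2)+\lambda\pm\eta$, and set
$$W_{(0,x_2)}(y)=\frac{1+x_2y'y''/2}4,\qquad W_{(1,1)}(y)=\frac{1+m_+y'}4,\qquad W_{(1,-1)}(y)=\frac{1+m_-y''}4.$$
These four vectors are positive and linearly independent. With $q$ uniform,
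$$D(W_x\|q)=\phi(1/2)+x_1(\lambda+\eta x_2).$$

Parametrize $p$ by $\epsilon=\mathbb EX_1$ and $\beta=\mathbb EX_2$. Then
$$I(p)=\phi(1/2)+\epsilon(\lambda+\eta\beta)-D(q_p\|q).$$
Up to absolute constant factors, $D(q_p\|q)$ equals $(1-\epsilon)^2\beta^2+\epsilon^2$, and hence $\epsilon^2+\beta^2$. Choose $\eta$ small enough that $\eta\epsilon|\beta|\le D(q_p\|q)/2$ for all $p$. Note also that
$$i_p(x)=D(W_x\|q)+O(\epsilon+|\beta|).\tag{9}$$

Suppose $\lambda\le0$. Then $C_0=\phi(1/2)$ and $L(p)=\Theta(|\lambda|\epsilon+\epsilon^2+\beta^2)$. By (9), $V(p)=O(\epsilon+\beta^2)$. Cooperation helps, because moving a small mass $\epsilon$ from the optimal $p$ to the pair $(1,1)$ gains $\epsilon(\lambda+\eta)-O(\epsilon^2)$.

For $\lambda<0$, these estimates give $\alpha=1$. For $\lambda=0$, they give $V=O(\sqrt L)$, while (9) gives $\sqrt V\ge\eta\sqrt\epsilon-O(\epsilon)$ along $\beta=0$. Thus $\alpha=1/2$. By Theorem 6(ii), the exponents are $1$ and $2/3$, respectively.

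Suppose $\lambda>0$. Then $C_0>\phi(1/2)$, so an optimal $p$ has $\epsilon>0$ and $\epsilon^2+\beta^2=O(\lambda\epsilon)$. Hence $\epsilon+|\beta|=O(\lambda)$. For small $\lambda$, both $(1,1)$ and $(1,-1)$ lie in the support of $p$, and by (9),
$$i_p(1,1)-i_p(1,-1)=2\eta+O(\lambda)\ne0.$$
The MAC is therefore in $\mathcal C^*$. Its exponent is $1/2$ by Theorem 1, Lemma 3, and Proposition 4. ∎

### G. Proof of Lemma 10 (Quadrature)

Let $\nu$ be the $b$-point Gauss–Hermite rule. It is a symmetric distribution on $b$ nodes whose moments up to order $2b-1$ agree with those of the standard normal distribution. Let $\Lambda$ be its log-moment generating function. Then $\Lambda(z)=z^2/2+O(z^{2b})$ as $z\to0$.

Let $\psi$ be the polynomial of degree at most $2b-1$ that agrees with $\xi\mapsto e^{z\xi}$ in value and derivative at every node. The $2b$-th derivative of $e^{z\xi}$ is nonnegative, so the Hermite remainder formula gives $\psi(\xi)\le e^{z\xi}$ for all real $\xi$. Therefore
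$$\mathbb E_\nu e^{z\xi}=\mathbb E_\nu\psi=\mathbb E_{\rm normal}\,\psi\le e^{z^2/2}.$$
The variational formula for divergence now gives $D(\mu\|\nu)\ge m^2-\Lambda(m)\ge m^2/2$. This proves (i).

Since $\nu$ is symmetric with variance one, its largest node is at least $1$. Hence some distribution $\mu^*$ on the nodes has mean $1$. Let $\mathcal K$ consist of $\mu^*$ and the vertices of the polytope of mean-zero distributions on the nodes.

Let $\nu_\epsilon$ be the exponential tilt of $\nu$ with mean $\epsilon$. Its parameter $z$ is $O(\epsilon)$, so
$$D(\nu_\epsilon\|\nu)=z\epsilon-\Lambda(z)\le\epsilon^2/2+O(\epsilon^{2b}).$$
For small $\epsilon$, the vector $(\nu_\epsilon-\epsilon\mu^*)/(1-\epsilon)$ is a probability distribution of mean zero. Thus $\nu_\epsilon$ is a mixture of members of $\mathcal K$, which proves (ii). ∎

### H. Proof of Lemma 11 (Achievability)

Let $\epsilon\in[0,1/2]$ be small, and put $\theta=\epsilon^{1/a}$. Let $\pi$ be a distribution on $\mathcal K$ whose mixture is $\nu_\epsilon$. Under $\pi$, the variable $e_i$ equals $1$ with probability $\epsilon$. For $h\in[0,1]$, give $(\mu_1,\mu_2)$ the distribution
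$$\pi(\mu_1)\pi(\mu_2)\big[1+h(e_1-\epsilon)(e_2-\epsilon)\big],$$
both of whose marginals are $\pi$.

Let $v,u_1,\dots,u_b,w$ be independent of this pair and of each other, with $\mathbb Ev=\theta$, $\mathbb Eu_j=\theta^j$, and $w$ uniform. Bounding divergence by $\chi^2$-divergence gives $I(X_1;X_2)\le h^2\epsilon^2$. Also,
$$\mathbb E[e_1e_2]=\epsilon^2+h\epsilon^2(1-\epsilon)^2.$$

All tests except $u_b$ have mean zero, and $w+N$ is uniform and independent of $(J,\Xi)$. Since $\theta^{2b}=\epsilon^k$ and $k\le2b$,
$$rD(P_Y\|q)=2D(\nu_\epsilon\|\nu)+\phi(\theta^b)\le\epsilon^2+K\epsilon^k.$$
By (4),
$$r\big[I(X;Y)-c_0\big]\ge h\epsilon^2/4-K\epsilon^k.$$

The choice $\epsilon=h=0$ shows that $C_0\ge c_0$. Now take $\epsilon=c_1\delta^{1/(2k-2)}$ and $h=\sqrt\delta/\epsilon$. Since $k>2$, we have $h\le1$ for small $\delta$. We obtain
$$r\big[\sigma(\delta)-c_0\big]\ge\big(c_1/4-Kc_1^k\big)\delta^\gamma,$$
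and the coefficient is positive when $c_1$ is small. ∎

### I. Proof of Lemma 12

Expand $D(P_{Y^n}\|q^n)$ by the chain rule, and keep only $(J_t,\Xi_t)$ in the $t$-th term. The selector $J_t$ is uniform and independent of $(X^n,Y^{t-1})$. Lemma 10(i) and the bound $\phi(m)\ge m^2/2$ therefore give
$$rD(P_{Y^n}\|q^n)\ge\tfrac12\big[T(e_1)+T(e_2)+T_{\mathcal S}\big].\tag{10}$$

Let $\tau=\sqrt\rho$. Given $Y_t$, draw a sign $Z_t$ with mean $\tau r\,\Xi_t\,\mathbb 1\{J_t\in\{1,2\}\}$, which is possible for small $\rho$. Then $\mathbb E[Z_t|X^n,Z^{t-1}]=\tau(e_{1t}+e_{2t})$, and Lemma 9 gives
$$\sum_t\mathbb E\operatorname{Cov}(e_{1t},e_{2t}|Z^{t-1})\le I_{12}/\rho+2\rho M.$$

Write $\hat e_{it}:=\mathbb E[e_{it}|Z^{t-1}]$. By (3) and Jensen's inequality, $\sum_t\mathbb E\hat e_{it}^2\le T(e_i)$. Hence
$$M\le I_{12}/\rho+2\rho M+\sum_t\mathbb E[\hat e_{1t}\hat e_{2t}]\le I_{12}/\rho+2\rho M+\tfrac12\big[T(e_1)+T(e_2)\big].$$
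Substituting this bound and (10) into (4) proves the lemma. ∎

### J. Proof of Lemma 13

*Step 1: A test cannot be predicted from little information.* Let $s$ be the test $(u_1-v)/2$. We claim that every $S$ with $S-X^n-Y^n$ satisfies
$$\sum_t\mathbb E\big[(\mathbb E[s(X_t)|S])^2\big]\le2r^2I(S;X^n)+2T(s).\tag{11}$$

Let $B_t=\Xi_t$ if $J_t=s$, and let $B_t$ be a fresh fair sign otherwise. Given $(S,X^n,Y^{t-1})$, the mean of $B_t$ is $s(X_t)/r$. The two bounds on $\phi$ give
$$\begin{aligned}\frac1{2r^2}\sum_t\mathbb E\big[(\mathbb E[s(X_t)|S])^2\big]&\le n\ln2-H(B^n|S)\\&=I(S;B^n)+\sum_t\big[\ln2-H(B_t|B^{t-1})\big]\\&\le I(S;X^n)+T(s)/r^2.\end{aligned}$$
The last step uses $H(B_t|B^{t-1})\ge H(B_t|Y^{t-1})$. This proves (11).

*Step 2: The first codeword says little about $v$.* Let $\omega_t$ and $\omega_t'$ be the standard deviations of $\mathbb E[v_t|X_1^n]$ and $\mathbb E[u_{1t}|X_2^n]$, respectively.

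As in the copy technique of Zhang and Yeung [13], let $S$ be a copy of $X_1^n$ drawn conditionally independently given $X_2^n$. Then $I(S;X^n)=I_{12}$, and $\mathbb E[v_t|S]$ has standard deviation $\omega_t$. Moreover,
$$\mathbb E[u_{1t}|S]=\mathbb E\big[\mathbb E[u_{1t}|X_2^n]\,\big|\,S\big].$$
The pair $(S,X_2^n)$ has distribution $P$, so by Lemma 8 this variable has standard deviation at most $\rho\omega'_t$.

Since $v=u_1-2s$, the triangle inequality and (11) give
$$\|\omega\|_2\le\rho\|\omega'\|_2+2\sqrt{2r^2I_{12}+2T(s)}.$$
Copying $X_2^n$ instead gives the same inequality with $\omega$ and $\omega'$ exchanged. Because $\rho\le1/2$, the two inequalities imply
$$\sum_t\omega_t^2\le K\big(I_{12}+T(s)\big).\tag{12}$$

*Step 3: Following the chain of tests.* Define
$$\zeta_t^2:=\omega_t^2+\sum_{s'\in\mathcal S}\big(\mathbb Es'(X_t)\big)^2.$$
By (12) and Jensen's inequality, $\sum_t\zeta_t^2\le K(I_{12}+T_{\mathcal S})$.

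Fix $t$, drop it from the notation, and let bars denote means. Each $u_j$ is a function of $X_1^n$, so $|\operatorname{Cov}(u_j,v)|\le\omega\le\zeta$. The first $b$ tests therefore give
$$|\bar u_1-\bar v|\le2\zeta,\qquad|\bar u_{j+1}-\bar u_j\bar v|\le3\zeta.$$
By induction, $|\bar u_j-\bar v^{\,j}|\le3j\zeta$.

The test $u_b$ now gives $|\bar v|^b\le(3b+1)\zeta$, and the last two tests give
$$\bar e_i\le|\bar v|^a+(3a+2)\zeta\le K\zeta^{a/b}.$$
Here we used that $\zeta$ is bounded and $a<b$. Since $ka/b=2$, it follows that $\epsilon_t^k\le K\zeta_t^2$. Summing over $t$ completes the proof. ∎

## VIII. Summary

The average-error sum-capacity gain of a cooperation facilitator vanishes with its output rate, and this work shows that it can vanish like any rational power between $1/2$ and $1$. For positive MACs that reveal their marginals, a nonzero gain always follows a rational power law. Its exponent is determined by how fast the variance $V$ vanishes relative to the loss $L$ near the optimal product distributions. Whether the formula $1/(2-\alpha)$ holds for all positive MACs, and whether any finite-alphabet MAC has an irrational exponent or none, remain open.
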